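# BLIND FEEDBACK RULES FOR CONVEX STOCHASTIC FLUID PROGRAMS WITH AVERAGE COST

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a stochastic fluid program a finite Markov chain, the environment, modulates the drift of a vector of fluid levels. We ask how much the minimal average cost increases if only *blind* rules are allowed. These are locally Lipschitz functions of the current levels, with no access to the environment, the past or a clock. In dimension at least three it does not increase at all: smooth blind rules come arbitrarily close to the optimum under full information. We assume a coercive cost and a convex relative value function of matching polynomial growth. We also assume that in each environment state the control acts either in all directions or not at all, and that no two states have parallel drifts under every control. The result is proved for unconstrained levels, as in manufacturing systems, and for multiclass networks with positive linear holding cost. The bound on the dimension is sharp. Blind rules are strictly worse in a two-class tandem network with dependent inflows, and they can be worse by an arbitrarily large factor in one-product manufacturing systems.

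**Key words:** Stochastic fluid programs; Average cost; Value of information; Memoryless feedback; Manufacturing system; Multiclass fluid network

## 1 Introduction

This paper is about the information needed to control a *stochastic fluid program* (SFP) in the sense of Bäuerle (2001). A vector $Y_t\in\mathbb R^K$ of fluid levels moves with velocity $b^{Z_t}(u_t)$. Here $u_t$ is the control, the maps $b^z$ are affine, and the environment $(Z_t)$ is a finite Markov chain which cannot be influenced. The long-run average of a convex cost is to be minimized.

The two standard examples have solutions of different kinds. A single server should follow a priority order which does not depend on the environment (Bäuerle/Rieder (2000)). A failure-prone machine making one product should produce up to a threshold, and this threshold does depend on the environment (Sethi et al. (1997)). So what is the dependence on the environment worth? We compare the optimum with the best cost of a *blind* rule $u_t=\psi(Y_t)$, where $\psi$ is locally Lipschitz.

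A controller with memory could recover the drift by differentiating $(Y_t)$. A blind rule cannot, and it must prescribe the same control at $y$ whichever state is in force. One therefore expects a loss whenever the optimal control depends on $z$. Under the growth and non-degeneracy assumptions of Section 2, we show that such a loss can occur only for $K\le2$. For $K\ge3$ a single smooth control field sorts the trajectories into disjoint thin tubes according to the state of the environment, and sorts them again after each jump. The fine position of $Y_t$ then records $Z_t$. No spare coordinate is needed for this.

Control without observation of the mode has been studied for jump linear systems within classes of linear controllers (do Val et al. (2002), Dolgov et al. (2016)). Asanjarani/Nazarathy (2016) study how information about modulated servers affects the stability of a queue. The closest positive results we know are of two types. Kryazhimskii (1991) shows that, against compact sets of disturbances, strategies with full memory do as well as strategies which see the current disturbance. Alves Lima et al. (2026) show that memory is not needed to stabilize switched systems under arbitrary switching. The first result uses memory, and the second concerns stabilizability and not cost. The idea of using the control to store or transmit information goes back to Witsenhausen (1968) and Sandell/Athans (1974). In our setting the record has to be written and read by one autonomous smooth feedback, and this is why the dimension matters.

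Section 2 contains the model and the assumptions. In Section 3 we prove a deterministic sorting theorem (Theorem 4). In Section 4 we combine it with the HJB equation to obtain the main result for unconstrained levels (Theorem 8). Section 5 treats manufacturing systems and networks (Corollary 9, Theorem 11) and gives counterexamples in dimensions one and two (Theorems 10 and 12). Our rules oscillate on a very fine scale. We give no bound on this scale and do not claim that the infimum over blind rules is attained. Manufacturing systems with exactly two products remain open.

## 2 Definition of Blind Feedback Rules

Let $(Z_t)$ be an irreducible Markov chain with generator $Q=(q_{zz'})$ on a finite set $Z$ with at least two elements. Let $S=\mathbb R^K$ or $S=\mathbb R^K_+$, and put $E=S\times Z$. The control set $U\subset\mathbb R^N$ is compact and convex with non-empty interior. The maps $b^z:\mathbb R^N\to\mathbb R^K$ are affine, and $c:E\times U\to\mathbb R_+$ is the cost rate.

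A policy $\pi$ observes $X_t=(Y_t,Z_t)$ and chooses controls $\pi_t\in U$ such that the solution of $\dot Y_t=b^{Z_t}(\pi_t)$ stays in $S$. We write

$$G_\pi(x)=\limsup_{t\to\infty}\frac1t E^\pi_x\int_0^t c(X_s,\pi_s)\,ds,\qquad G(x)=\inf_\pi G_\pi(x).$$

**Definition 1:**
Let $\psi:S\to U$ be locally Lipschitz.

a) A solution of $\dot y=b^z(\psi(y))$ is called a *$z$-path* of $\psi$.

b) $\psi$ is a *blind rule* if, for every $z$, all $z$-paths starting in $S$ stay in $S$.

c) $G^{bl}(x)$ is the infimum of $G_\psi(x)$ over all blind rules.

Clearly $G\le G^{bl}$. Put $Qh(y,z)=\sum_{z'}q_{zz'}h(y,z')$. Let $U(x)$ be the set of $u\in U$ for which $b^z(u)$ is a feasible direction of $S$ at $y$, and denote directional derivatives in $y$ by $h'(x;\cdot)$.

**Assumption 1:**
There are constants $p\ge1$, $C_0>0$, $\rho\ge0$ and a function $h:E\to\mathbb R$ with the following properties.

(i) $c(y,z,u)\ge |y|^p/C_0-C_0$, and
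$$|c(y,z,u)-c(y',z,u')|\le C_0(1+|y|+|y'|)^{p-1}(|y-y'|+|u-u'|).$$

(ii) $h$ is convex in $y$, and $0\le h(y,z)\le C_0(1+|y|)^{p+1}$. If $S=\mathbb R^K_+$, then $h$ is non-decreasing in $y$.

(iii) For all $x\in E$ we have $\rho\le G(x)$ and
$$\rho=\min_{u\in U(x)}\big[c(x,u)+h'(x;b^z(u))\big]+Qh(x).\tag{1}$$

For convex costs, Bäuerle (2001) obtains such $\rho$ and $h$ by the vanishing discount method (Lemma 2 and Theorems 4 and 5a) in the preprint numbering). The growth bound for her two applications is established in Section 5 of that paper.

If $S=\mathbb R^K_+$, we extend $c$ and $h$ to $\mathbb R^K$ by replacing $y$ with $y\vee0$. The extension of $h$ is convex. A subgradient at $y$ vanishes in the coordinates with $y_k<0$, so it is also a subgradient at $y\vee0$. For both choices of $S$, (1) therefore gives

$$\min_{u\in U}\big[c(y,z,u)+\nu\cdot b^z(u)\big]+Qh(y,z)\le\rho\qquad\text{for all }y\in\mathbb R^K,\ \nu\in\partial_y h(y,z).\tag{2}$$

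This is the only consequence of (1) that we use.

**Assumption 2:**

(i) $K\ge3$.

(ii) Each $b^z$ either maps $\mathbb R^N$ onto $\mathbb R^K$ or is constant. In the second case $c(y,z,u)$ does not depend on $u$. We denote the set of states of the first kind by $Z_c$.

(iii) For $z\neq z'$ there is a $u\in U$ such that $b^z(u)$ and $b^{z'}(u)$ are linearly independent.

## 3 A Sorting Theorem

This section is deterministic. Assumption 2 is in force and the levels range over $\mathbb R^K$. Fix $\bar u\in U$ and $\varepsilon\in(0,1)$.

We construct a field which equals a constant $u^0$ on most of the space. Along certain straight *rails* it takes prescribed values, and thin-walled *funnels* steer the paths of the appropriate state onto these rails. The paths of all other states cut through rails and funnels in negligible time.

**Step 1: The background.** By Assumption 2 (iii), the vectors $b^z(u)$ are pairwise independent for $u$ outside a proper algebraic set. Choose $u^0\in\operatorname{int}U$ with $|u^0-\bar u|<\varepsilon/2$ such that the vectors $w_z:=b^z(u^0)$ are pairwise independent.

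Choose a lattice $\Lambda\subset\mathbb R^K$ of full rank such that no $w_z$ lies in a proper subspace spanned by lattice vectors. Almost every lattice will do. By Kronecker's theorem, every half-line with direction $w_z$ is dense modulo $\Lambda$.

**Step 2: The controls.** Choose finitely many pairs $(z_i,u_i)\in Z_c\times U$ such that, for each $z\in Z_c$, every point of $U$ has distance less than $\varepsilon/2$ from some $u_i$ with $z_i=z$. Put $v_i=b^{z_i}(u_i)$ and $\Pi_i=\operatorname{span}\{v_i,w_{z_i}\}$. We also require:

(G1) $v_i$ is a non-zero multiple of a lattice vector. In particular it is parallel to no $w_z$.

(G2) For $z\ne z_i$, the segment $[w_z,b^z(u_i)]$ does not meet $\mathbb Rv_i$.

(G3) $w_z\notin\Pi_i$ for $z\neq z_i$, and $v_j\notin\Pi_i$ for $j\neq i$.

The $u_i$ can be chosen one after the other. Since $b^{z_i}$ is an open map, (G1) holds on a dense set of controls. (G3) only requires the new vector $v_i$ to avoid finitely many planes. For $z\notin Z_c$, (G2) follows from (G1).

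For $z\in Z_c$, (G2) holds if $b^{z_i}(u)$, $b^z(u)$ and $w_z$ are independent at $u=u_i$. This fails only on an algebraic set, and that set is proper. Indeed, take $e$ with $b^z(u^0+e)-w_z\notin\operatorname{span}\{w_z,w_{z_i}\}$. Then the three vectors are independent at $u=u^0+te$ for small $t\ne0$.

**Step 3: The rails.** By (G1), the set $R_i=o_i+\mathbb Rv_i+\Lambda$ is a locally finite union of parallel lines for any point $o_i$. Choose the points $o_i$ so that the $R_i$ are pairwise disjoint. This is possible because $\operatorname{span}\{v_i,v_j\}+\Lambda$ is a null set for $K\geq 3$.

**Step 4: The funnels.** For each $i$ write $w=w_{z_i}$. Choose a basis $\ell_0,\dots,\ell_{K-1}$ of linear forms with $\ell_0(w)=1$ and $\ell_k(w)=0$ for $k\ge1$. Choose it so that no $\ell_k$ with $k\ge1$ vanishes at any $v_j$ or at any $w_z$ with $z\ne z_i$. The dependence of the forms on $i$ is suppressed.

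For $\sigma,d>0$, the funnel $F_i$ is the pyramid with apex $\hat o_i=o_i-dw$ given by

$$-d\le \ell_0(y-\hat o_i)\le0,\qquad |\ell_k(y-\hat o_i)|\le-\sigma\ell_0(y-\hat o_i)\quad(1\le k<K).\tag{3}$$

Its *wall* $W_i$ is the union of its lateral faces. Its *rim* $\Gamma_i$ is the intersection of the wall with the base. Its *mouth* is the base without the rim. We say that $R_i$ and the lattice translates of $F_i$ *belong to* the state $z_i$.

The parameters are chosen in the following order. First take a closed ball $U^0\subset U$ around $u^0$ of radius less than $\varepsilon/2$, and put

$$V_z=b^z(U^0)\cup\{v_j: z_j=z\}.$$

Make the ball so small that, for all $i$ and $z\ne z_i$, the compact set $V_z$ misses $\Pi_i$ and the kernels of $\ell_1,\dots,\ell_{K-1}$.

Let $J_i$ be a right inverse of the linear part of $b^{z_i}$. Next take $\sigma$ so small that the following conditions hold; none of them depends on $d$.

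- $u^0+J_i\xi\in U^0$ whenever $\ell_0(\xi)=0$ and $|\ell_k(\xi)|\le2\sigma$ for all $k\ge1$.
- For $z\ne z_i$, no vector of $V_z$ is parallel to a lateral face of $F_i$.
- $F_i$ misses the line $o_i+\mathbb Rv_i$.

Finally take $d\le1/2$ so small that each $F_i$ lies in the interior of a closed ball around $o_i$ which meets no other rail line, and that all lattice translates of these balls are pairwise disjoint.

**Step 5: Two lengths.** By density and compactness there is a $\tau$ such that, for all $i$ and $y$, the segment $y+[0,\tau]w_{z_i}$ meets a lattice translate of the mouth of $F_i$.

Choose $L>(\tau+3)/\varepsilon$ such that, for every $i$,

$$o_i+Lv_i+(0,\infty)w_{z_i}\ \text{ meets no rail and no rim belonging to }z_i.\tag{4}$$

Only countably many values of $L$ are excluded. For a rail $R_j$ with $j\neq i$ this follows from $v_i\notin\Pi_j$. The rims lie in countably many hyperplanes $\{\ell_k=\text{const}\}$ with $k\geq1$, which are parallel to $w_{z_i}$ but not to $v_i$. The half-line never meets $R_i$, since $w_{z_i}$ is not in the span of two lattice vectors.

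**Step 6: The field.** A *pattern* is a family of subsets $\Lambda_i\subset\Lambda$. For $\zeta\in\Lambda_i$ we say that the funnel $F_i+\zeta$ is *in use*, and we put

$$R_i^*=\Lambda_i+o_i+[-1,L]v_i\subset R_i .$$

A pattern is *complete* if, for all $y$ and all $z\in Z_c$, the segment $y+[0,\tau]w_z$ meets the mouth of a funnel in use which belongs to $z$.

Let $r>0$ be small. In the rest of this section, constants in $O(\cdot)$ depend only on Steps 1–5. Define $F_i^r$ by (3), with $r^2$ added to the bound on $|\ell_k|$. Opposite lateral faces of $F_i^r$ are disjoint. Hence there is a smooth vector field $\xi_i$, supported within distance $O(r^2)$ of $W_i$, such that $\ell_0(\xi_i)=0$, $|\ell_k(\xi_i)|\le2\sigma$, and

$$\ell_k(\xi_i)=\mp2\sigma\quad\text{on the face of }F_i^r\text{ where }\pm\ell_k(y-\hat o_i)=r^2-\sigma\ell_0(y-\hat o_i).$$

Let $\chi_i:\mathbb R^K\to[0,1]$ be smooth, equal to 1 within distance $r$ of $R_i^*$, and equal to 0 at distance $2r$ or more. Define

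$$\Psi(y)=u^0+\sum_i\sum_{\zeta\in\Lambda_i}J_i\,\xi_i(y-\zeta)+\sum_i\chi_i(y)(u_i-u^0).$$

For small $r$ the perturbations have disjoint supports, so $\Psi$ is smooth with values in $U$.

We will use the following elementary fact repeatedly.

(T) If a Lipschitz path lies in an affine subspace at all times of a measurable set, then at almost all of these times its velocity is parallel to that subspace.

**Lemma 1:**
Let $r_n\to0$, let $\Psi_n$ be built from $r_n$ and a complete pattern, and let $y^n$ be $z$-paths of $\Psi_n$ with bounded initial points. Along a subsequence, the patterns converge site by site to a complete pattern, and $y^n$ converges locally uniformly to a path $y$. For almost all $t$, one of the following holds with respect to the limit pattern:

(i) $\dot y_t=w_z$.

(ii) $y_t$ lies on the wall of a funnel in use belonging to $z$, and $\dot y_t\in b^z(U^0)$.

(iii) $y_t\in R_i^*$ for some $i$ with $z_i=z$, and $\dot y_t=v_i$.

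In particular $\dot y_t\in V_z$ for almost all $t$.

*Proof:* The subsequence exists by a diagonal argument and the Arzelà–Ascoli theorem. Completeness is preserved because a bounded segment meets only finitely many funnels.

Fix a time $t$ at which $y$ is differentiable. If $y_t$ lies on no wall in use and on no $R_i^*$, then $\Psi_n=u^0$ in a fixed neighbourhood of $y_t$ for large $n$. This gives (i).

If $y_t$ lies on a wall in use, the velocities of $y^n$ near time $t$ lie in the compact convex set $b^z(U^0)$. Hence so does $\dot y_t$. In the same way, $\dot y_t\in[w_z,b^z(u_i)]$ if $y_t\in R_i^*$.

By (T), the choice of $\sigma$ and (G2), the walls and rails of other states are visited only at a null set of times. If $z_i=z$, the only vector of $[w_z,v_i]$ parallel to $v_i$ is $v_i$ itself. So (T) gives (iii). □

For $z\in Z_c$ define the closed, $\Lambda$-periodic set

$$\Sigma_z=\bigcup_{i:\,z_i=z}\Big[(W_i+\Lambda)\ \cup\ \big(R_i-[0,\tau]w_z\big)\ \cup\ \big(\Gamma_i+\Lambda-[0,\tau]w_z\big)\Big].$$

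It contains the initial points from which a $z$-path might fail to be captured properly. The next lemma shows that the other states hardly visit it.

**Lemma 2:**
There is a $\kappa>0$ such that the following holds for all small $r$, all complete patterns, all $z\in Z_c$ and all $z'\ne z$. In any time interval of length one, a $z'$-path of $\Psi$ spends at most time $\varepsilon$ within distance $\kappa$ of $\Sigma_z$.

*Proof:* Otherwise there are counterexamples with $r_n\to0$ and $\kappa_n\to0$, for a fixed pair $z,z'$. After translating paths and patterns by lattice vectors, we can apply Lemma 1. By Fatou's lemma, the limit path spends at least time $\varepsilon$ in $\Sigma_z$. Its velocity lies in $V_{z'}$ almost everywhere.

However, $\Sigma_z$ is covered by countably many affine subspaces of three types: hyperplanes containing lateral faces, translates of $\Pi_i$, and hyperplanes $\{\ell_k=\text{const}\}$ with $k\ge1$. Here $i$ ranges over the indices with $z_i=z$. By Step 4, no vector of $V_{z'}$ is parallel to any of them. This contradicts (T). □

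We call a $z$-path *on track* at time $t$ if $\chi_i(y_t)>0$ and $|\Psi(y_t)-u_i|<\varepsilon/2$ for some $i$ with $z_i=z$.

**Lemma 3:**
The following holds for all small $r$, all complete patterns and all $z\in Z_c$. A $z$-path of $\Psi$ which starts at distance more than $\kappa$ from $\Sigma_z$ is off track for a time of at most $(\tau+3)(1+t/L)$ during $[0,t]$.

*Proof:* Write $w=w_z$. We first follow a path from a funnel to the end of a rail, and then show that it reaches a funnel.

*From a funnel to the end of a rail.* Suppose the path is in $F_i+\zeta$, where $z_i=z$ and $\zeta\in\Lambda_i$. In $F_i^r+\zeta$ its velocity is $w+\xi_i(\cdot-\zeta)$. Thus $\ell_0$ increases at unit rate. On a lateral face, the corresponding form $\pm\ell_k+\sigma\ell_0$ has derivative $-\sigma$, so the path cannot leave through that face. It therefore arrives within $O(r^2)$ of the apex. After a further time $O(r^2)$ it has left the support of $\xi_i(\cdot-\zeta)$.

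From then on, as long as it meets no perturbation other than $\chi_i$, we can write

$$y_t=o'+a_tv_i-s_tw,\qquad \dot a_t=\chi_i(y_t),\qquad \dot s_t=-(1-\chi_i(y_t)).$$

Here $|o'-o_i-\zeta|=O(r^2)$, and initially $a=0$ and $s=d+O(r^2)$.

Let $o_i+\zeta+L'v_i$, with $L\le L'\le\infty$, be the forward end of the component of $R_i^*$ containing $o_i+\zeta$. We have $\chi_i=1$ in a neighbourhood of $o'+[0,L']v_i$. Hence $s_t$ stays positive as long as $a_t\le L'$.

The path reaches $\{\chi_i>0\}$ at most one time unit after it was in the funnel, and at that moment $s_t=O(r)$. Since $s_t$ is non-increasing, the path then stays within $O(r)$ of the rail until $a_t=L'$. In particular it meets no other perturbation. During this ride $\int(1-\chi_i(y_t))\,dt=O(r)$.

So the ride lasts at least time $L$, and the path is off track during it for a total time $O(r)\le1$. If $L'<\infty$, the ride finishes within $O(r)$ of the forward end, which lies in $o_i+Lv_i+\Lambda$.

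*Reaching a funnel.* Suppose a $z$-path starts at distance more than $\kappa$ from $\Sigma_z$, or within $O(r)$ of such a forward end. We claim that, for small $r$, it is in a funnel in use belonging to $z$ at some time not later than $\tau+1$.

If not, apply Lemma 1 to a translated sequence of counterexamples. The initial point $y_0$ of the limit path either lies outside $\Sigma_z$ or is a forward end of some $R_i^*$ with $z_i=z$.

Let $t^*\le\tau$ be the first time at which $y_0+tw$ lies in a funnel $F$ in use belonging to $z$. If $t^*=0$, then $y_0\notin\Sigma_z$, so $y_0$ is not on the wall of $F$. If $t^*>0$, the half-line enters $F$ through its base, because $F$ narrows in the direction $w$. It avoids the rim by the definition of $\Sigma_z$ or by (4).

Hence, for $t^{**}$ slightly larger than $t^*$, the point $y_0+t^{**}w$ is interior to $F$. Moreover, the segment $y_0+(0,t^{**}]w$ meets no rail and no wall in use belonging to $z$.

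If $y_0$ is a forward end, take a linear form equal to 1 at both $v_i$ and $w$. By Lemma 1 it increases at unit rate along the limit path for small $t$, so this path leaves $R_i^*$ at once. In both cases Lemma 1 now gives $y_t=y_0+tw$ for $t\le t^{**}$. Thus $y^n_{t^{**}}\in F$ for large $n$, which is a contradiction.

The path therefore runs through cycles. Each completed cycle lasts at least time $L$, and each cycle contains at most $\tau+3$ time units off track. □

For maps $\psi:\mathbb R^K\to U$ and $\varphi:\mathbb R^K\times Z\to U$, put

$$\mathcal M_z=\{y:\ |\psi(y)-\varphi(y',z)|<\varepsilon\text{ for some }y'\text{ with }|y'-y|<\varepsilon\}.\tag{5}$$

This set is open if $\psi$ is continuous.

**Theorem 4:** (*Sorting theorem*)
Suppose Assumption 2 holds. Let $\varphi:\mathbb R^K\times Z\to U$ be an arbitrary map, and let $\bar u\in U$ and $\varepsilon\in(0,1)$. Then there are a smooth $\psi:\mathbb R^K\to U$ and closed sets $B_z$, $z\in Z_c$, with the following properties.

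a) For $z\in Z_c$, a $z$-path of $\psi$ starting outside $B_z$ spends at most time $\varepsilon(1+t)$ outside $\mathcal M_z$ during $[0,t]$.

b) For $z\in Z_c$ and $z'\neq z$, every $z'$-path of $\psi$ spends at most time $\varepsilon(1+t)$ in $B_z$ during $[0,t]$.

c) $\psi(y)$ has distance less than $\varepsilon$ from the convex hull of $\bar u$ and the values $\varphi(y',z)$ with $|y'-y|<\varepsilon$ and $z\in Z$.

*Proof:* Fix $r$ so small that Lemmas 2 and 3 apply. For $\delta\in(0,1)$, put $\zeta\in\Lambda_i$ if and only if there is a $y'$ with

$$|y'-\delta\zeta|<\varepsilon/2\quad\text{and}\quad|\varphi(y',z_i)-u_i|<\varepsilon/2 .$$

For small $\delta$ this pattern is complete. Indeed, given $y$ and $z\in Z_c$, choose $i$ with $z_i=z$ and $|\varphi(\delta y,z)-u_i|<\varepsilon/2$. The translate of $F_i$ found in Step 5 has $|\zeta-y|=O(1)$, so it is in use.

Define
$$\psi(y)=\Psi(y/\delta),\qquad B_z=\{y:\operatorname{dist}(y/\delta,\Sigma_z)\le\kappa\}.$$
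The paths of $\psi$ are the curves $\delta y_{t/\delta}$, where $y$ is a path of $\Psi$.

If $\chi_i(y)>0$, then $y$ is within $O(1)$ of some $\zeta\in\Lambda_i$. For small $\delta$ there is thus a $y'$ with $|y'-\delta y|<\varepsilon$ and $|\varphi(y',z_i)-u_i|<\varepsilon/2$. This proves c), since outside the tubes $\Psi$ takes values in $U^0$. It also shows that $\delta y_t\in\mathcal M_z$ whenever a $z$-path of $\Psi$ is on track.

By Lemma 3, the time in a) is at most $(\tau+3)(\delta+t/L)$. This is at most $\varepsilon(1+t)$ for small $\delta$. By Lemma 2, the time in b) is at most $\varepsilon(\delta+t)$. □

## 4 The Average Cost of Blind Rules

Given $\psi$, $\varphi$ and $\varepsilon$, let $\mathcal E_t$ be the event that $Z_t\in Z_c$ and $Y_t\notin\mathcal M_{Z_t}$, where $(Y_t)$ is controlled by $\psi$. We first show that the randomness of the jump times makes the sets $B_z$ harmless.

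**Lemma 5:**
There are $C,\gamma>0$, depending only on $Q$, such that the rule $\psi$ of Theorem 4 satisfies

$$E_x\int_T^{T+1}1_{\mathcal E_t}\,dt\le C(e^{-\gamma T}+\varepsilon T)\qquad\text{for all }T\ge1,\ x\in\mathbb R^K\times Z .$$

*Proof:* Let $q=\max_z|q_{zz}|$ and $\gamma=\min_z|q_{zz}|$. The number $n$ of sojourns meeting $[0,T+1]$ has mean at most $1+q(T+1)$. The first sojourn lasts beyond $T$ with probability at most $e^{-\gamma T}$.

Call a jump *bad* if it leads to a state $z\in Z_c$ at a time when $Y_t\in B_z$. By the compensation formula and Theorem 4 b), applied to each sojourn, the expected number of bad jumps up to time $T+1$ is

$$E_x\int_0^{T+1}\sum_{z\in Z_c\setminus\{Z_t\}}q_{Z_tz}\,1\{Y_t\in B_z\}\,dt\le q\,\varepsilon\,E_x[n+T+1].$$

If the first jump occurs before $T$ and no jump is bad, Theorem 4 a) bounds the integral in the lemma by $\varepsilon(n+T+1)$. Otherwise the integral is at most 1. □

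Put $\omega(y)=(1+|y|)^p$. Next we smooth $h$ by inf-convolution, as is done for stabilizing feedbacks in Clarke et al. (1997). The boundary property in part b) is the one used by Meyn (2009) for generalized MaxWeight policies.

**Lemma 6:**
Suppose Assumption 1 holds and let $\theta\in(0,1)$. There are a function $H\ge0$ on $\mathbb R^K\times Z$ which is $C^1$ in $y$, a map $\varphi:\mathbb R^K\times Z\to U$ and a constant $C_\theta$ with the following properties.

a) The function $g(y,z,u)=c(y,z,u)+b^z(u)\cdot\nabla H(y,z)+QH(y,z)$ satisfies
$$g(y,z,\varphi(y,z))\le\rho+\theta\omega(y)$$
and, for $|y-y'|\le1$,
$$|g(y,z,u)-g(y',z,u')|\le C_\theta\,\omega(y)(|y-y'|+|u-u'|).$$

b) If $S=\mathbb R^K_+$ and $p=1$, then $0\le\partial_kH(y,z)\le C_\theta\,y_k^+$ for all $k$.

*Proof:* For large $n$ let $\Phi(e)=n(|e|^2+|e|^{p+1})$ and

$$H(y,z)=\min_{y'}\,[h(y',z)+\Phi(y-y')].$$

Denote the minimizer by $\hat y$. From $\Phi(y-\hat y)\le h(y,z)$ we get

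$$|y-\hat y|\le(C_0/n)^{1/(p+1)}(1+|y|).\tag{6}$$

The vector $\nu=\nabla\Phi(y-\hat y)$ is a subgradient of $h(\cdot,z)$ at $\hat y$, and of the convex function $H(\cdot,z)$ at $y$. Using $\hat y$ as a competitor at $y+e$ gives

$$0\le H(y+e,z)-H(y,z)-\nu\cdot e\le C_n\,\omega(y)|e|^2\qquad(|e|\le2).$$

Hence $\nabla H(y,z)=\nu$. Both $|\nabla H|$ and the Lipschitz constant of $\nabla H$ on the unit ball around $y$ are bounded by a multiple of $\omega(y)$. This proves the second inequality in a).

For all $z'$ we have $H(y,z')\le h(\hat y,z')+\Phi(y-\hat y)$, with equality for $z'=z$. Therefore $QH(y,z)\le Qh(\hat y,z)$. Let $u=\varphi(y,z)$ be a minimizer in (2) at $(\hat y,z)$ for this $\nu$. Then

$$g(y,z,u)\le\rho+c(y,z,u)-c(\hat y,z,u).$$

By (6) and Assumption 1 (i), the right-hand side is at most $\rho+\theta\omega(y)$ for large $n$.

In case b), $\nu\ge0$ because $h$ is non-decreasing. The kernel is quadratic, so $\nabla H$ is globally Lipschitz. If $y_k\le0$, replacing $\hat y_k$ by $y_k$ does not increase $h$. Hence $\hat y_k=y_k$ and $\partial_kH(y,z)=0$. □

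By Assumption 1 (i) there is a constant $C_1$ with $\omega\le C_1(1+c)$ on $E\times U$.

**Lemma 7:**
Suppose Assumptions 1 and 2 (ii) hold. Let $0<\theta<\min\{1,1/(3C_1)\}$, and let $g$ be as in Lemma 6. There is a constant $C_\theta'$ with the following property.

Let $\varphi$ be any map with $g(y,z,\varphi(y,z))\le\rho+2\theta\omega(y)$ on $\mathbb R^K\times Z$. Let $\psi$ be a blind rule and $\varepsilon\in(0,1)$. Suppose that, for some $T\ge1$ and $\Delta\ge0$,

$$\sup_{x\in E}E_x\int_T^{T+1}1_{\mathcal E_t}\,dt\le\Delta\qquad\text{and}\qquad C'_\theta(\varepsilon+T^p\Delta)\le\theta .$$

Then $G_\psi(x)\le(\rho+3C_1\theta)/(1-3C_1\theta)$ for all $x\in E$.

*Proof:* Here $C$ denotes constants which do not depend on $\varphi,\psi,\varepsilon,T$ or $\Delta$. For $z\notin Z_c$, the function $g$ does not depend on $u$. So (5) and Lemma 6 a) give

$$g(X_t,\psi(Y_t))\le\rho+(2\theta+C\varepsilon+C1_{\mathcal E_t})\,\omega(Y_t).$$

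The velocity is bounded, so $\omega(Y_t)\le CT^p\omega(Y_m)$ for $m\le t\le m+T+1$. The Markov property at an integer time $m$ yields

$$E_x\int_{m+T}^{m+T+1}\omega(Y_t)1_{\mathcal E_t}\,dt\le CT^p\Delta\,E_x\omega(Y_m)\le CT^p\Delta\,E_x\int_m^{m+1}\omega(Y_t)\,dt .$$

We sum over $m<n$ and use Dynkin's formula together with $H\ge0$. For a suitable $C'_\theta$ we obtain, as $n\to\infty$,

$$E_x\int_0^nc(X_t,\psi(Y_t))\,dt\le n\rho+3\theta\,E_x\int_0^n\omega(Y_t)\,dt+O(1).$$

All terms are finite because the paths grow at most linearly. It remains to insert $\omega\le C_1(1+c)$ and divide by $n$. □

**Theorem 8:** (*Blind rules attain the minimal average cost in the limit*)
Let $S=\mathbb R^K$ and suppose Assumptions 1 and 2 hold. For every $\eta>0$ there is a smooth blind rule $\psi$ with $G_\psi(x)\le\rho+\eta$ for all $x\in E$. In particular $G^{bl}=G=\rho$.

*Proof:* Fix a small $\theta$, take $\varphi$ from Lemma 6, and take $\psi$ from Theorem 4. By Lemma 5 we may put $\Delta=C(e^{-\gamma T}+\varepsilon T)$ in Lemma 7. The condition of that lemma is met if we choose first $T$ large and then $\varepsilon$ small. Since $\theta$ is arbitrary and $\rho\le G\le G^{bl}$, the theorem follows. □

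## 5 Applications

We now turn to the two models of Bäuerle (2001), Section 5. Each of them also provides a counterexample in low dimension.

In both counterexamples the environment runs through independent cycles, whose lengths have exponential moments. The paths grow at most linearly. Hence the average cost is the upper Cesàro limit of the expected cycle costs, divided by the mean cycle length.

We also use a standard fact about the M/G/1 queue (see Asmussen (2003)). Suppose

$$0\le W_{k+1}\le(W_k+\xi_k-\sigma_k)^+.\tag{7}$$

Here the $\sigma_k$ are i.i.d. exponential with mean $M$. The $\xi_k\geq0$ are i.i.d., independent of the $\sigma_k$, and have an exponential moment bounded uniformly in $M$. Then $\limsup_kE[W_k+W_k^2]=O(1/M)$ as $M\to\infty$.

### A) Manufacturing systems

Here $S=\mathbb R^K$, $U=\{u\in\mathbb R_+^K:\sum_ku_k\le1\}$ and

$$b^z(u)=\lambda(z)u-\mu .$$

The number $\lambda(z)\ge0$ is the production capacity, and the $\mu_k>0$ are the demand rates. The system is *stable* if the stationary mean of $\lambda(Z_t)$ exceeds $\sum_k\mu_k$.

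**Corollary 9:**
Consider a stable system with $K\ge3$ products and pairwise distinct capacities $\lambda(z)$. Let $c$ be convex in $(y,u)$, satisfy Assumption 1 (i) with an integer $p$, and not depend on $u$ when $\lambda(z)=0$. Then the conclusion of Theorem 8 holds.

*Proof:* Bäuerle (2001), Section 5 A), using estimates of Sethi et al. (1998), gives the rest of Assumption 1. Her exponents are $k=p-1$ and $l=p$. Assumption 2 (ii) is clear. For Assumption 2 (iii), take any $u\in U$ which is not parallel to $\mu$. □

**Theorem 10:**
For every integer $n\ge3$ there is a stable one-product system with five distinct capacities and $c(y,z,u)=|y|$ such that $G^{bl}(x)>\frac n2\,G(x)$ for all $x$.

*Proof:* Let $\mu=1$ and let $M$ be large. The environment is given by the following table.

| state | capacity | mean sojourn | next state |
|---|---|---|---|
| 0 | $2$ | $M$ | 1 with probability $1/M$, otherwise 2 |
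| 1 | $n$ | $1$ | 3 |
| 2 | $n+1$ | $1$ | 0 |
| 3 | $0$ | $1$ | 4 |
| 4 | $1$ | $M$ | 0 |

The mean capacity tends to 2 as $M\to\infty$, so the system is stable. Cycles begin when state 0 is left. Let $s,s'$ be independent standard exponential variables.

Consider a blind rule. Let $y$ and $\tilde y$ be its 1-path and its 2-path from the level at the beginning of a cycle. The comparison theorem for scalar differential equations gives $y\le\tilde y$.

A sojourn in state 2 has expected cost $E\int_0^s|\tilde y_t|\,dt=E|\tilde y_s|\ge E\,y_s^+$. In state 4 the level cannot rise, so a sojourn there has expected cost at least $M\,E(s'-y_s)^+$. The expected cycle cost is therefore at least

$$(1-1/M)\,E\big[y_s^++(s'-y_s)^+\big]\ge(1-1/M)\,Es'=1-1/M .$$

Now consider the policy which produces at full rate in state 1 and uses the threshold 0 in all other states. Then $|Y_t|$ grows only in states 1 and 3, by at most $ns+s'$ in total. In state 0 it decreases at unit rate until it vanishes. So the values $W_k$ of $|Y_t|$ at the beginning of the cycles satisfy (7).

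The backlog in state 4 is at most $W_k+(s'-(n-1)s)^+$, and $E(s'-(n-1)s)^+=1/n$. In the long run this backlog contributes at most $1/n+O(1/M)$ to the expected cycle cost. All other contributions are $O(1/M)$, because they are either bounded by multiples of $E[W_k+W_k^2]$ or arise with probability $1/M$ and have bounded mean. Taking $M$ large completes the proof. □

### B) Stochastic multiclass fluid networks

Here $S=\mathbb R^K_+$, and the classes are partitioned into stations $C(j)$. We have

$$U=\Big\{u\in\mathbb R^K_+:\sum_{k\in C(j)}u_k\le1\text{ for all }j\Big\},\qquad b^z(u)=\alpha(z)-u\operatorname{diag}(\mu)(I-P).$$

The $\alpha(z)\ge0$ are the inflow vectors, the $\mu_k>0$ are the service rates, and $P=(p_{jk})$ is a transient routing matrix. The cost is $c(y)=\sum_kc_ky_k$ with all $c_k>0$.

A class $k$ is a *source* if $\alpha_k(z)>0$ for some $z$. We assume that every class can be reached from a source. Bäuerle (2001), Section 5 B), verifies Assumption 1 with $p=1$ under the hypotheses of that section, notably independent Markov inflows and average load less than one at every station.

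The new difficulty is that a blind rule must stop serving an empty buffer, which destroys the construction of Section 3 near the boundary.

**Theorem 11:**
Consider such a network with $K\ge3$ classes and pairwise distinct inflow vectors $\alpha(z)$. Suppose Assumption 1 holds with $p=1$. Then the conclusion of Theorem 8 holds.

*Proof:* The matrix $\operatorname{diag}(\mu)(I-P)$ is invertible, and $b^z-b^{z'}=\alpha(z)-\alpha(z')\neq0$. So Assumption 2 holds, with $Z_c=Z$.

For each class $k$ which is not a source, fix a predecessor $j$ on a shortest route from a source. Choose $u^*\in U$ with positive coordinates such that $\mu_ku_k^*<p_{jk}\mu_ju_j^*$ for all these pairs.

Fix a small $\theta$, and take $H$, $g$ and $\varphi$ from Lemma 6. For $a,\delta\in(0,1)$ define

$$\tilde\varphi_k(y,z)=(1-\delta)\,\varphi_k(y,z)\,1\{y_k>a\}+\delta u_k^* .$$

If $y_k\le a$, then by Lemma 6 b) setting $u_k$ to zero changes $g$ by

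$$\mu_ku_k\Big(\partial_kH-\sum_jp_{kj}\partial_jH\Big)\le\mu_kC_\theta\, a .$$

Hence $g(y,z,\tilde\varphi(y,z))\le\rho+2\theta\omega(y)$ for all sufficiently small $a$ and $\delta$. Fix such an $a$.

Apply Theorem 4 to $\tilde\varphi$, with $\bar u=\delta u^*$ and $\varepsilon<\min\{\delta,a/2\}$. By part c), the resulting $\psi$ satisfies

$$\psi_k(y)\ge\delta u_k^*-\varepsilon\ \text{ for all }y,\qquad \psi_k(y)\le\delta u_k^*+\varepsilon\ \text{ if }y_k\le a/2 .\tag{8}$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, with $\chi(0)=0$ and $\chi=1$ on $[1,\infty)$. Then

$$\tilde\psi_k(y)=\psi_k(y)\,\chi(y_k/\varepsilon)$$

defines a smooth blind rule on $\mathbb R^K_+$. Let $(Y_t)$ be controlled by $\tilde\psi$, from an arbitrary initial state.

For $T\ge2$, let $\Omega_T$ be the event that the environment spends at least one time unit in every state during $[0,T-1]$. Its complement has probability at most $Ce^{-\gamma T}$, after adjusting $C$ and $\gamma$. We claim that if $\delta$ is small given $T$, and $\varepsilon$ is small given $\delta$, then on $\Omega_T$

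$$Y_k(t)\ge\varepsilon\qquad\text{for all }k\text{ and all }t\in[T,2T+1].\tag{9}$$

Let $k$ be a source. By (8), $\dot Y_k\ge\alpha_k(Z_t)-2\delta\mu_k$ whenever $Y_k\le a/2$. Integrate from the last time at which $Y_k\ge a/2$, or from time 0 if there is none. For $t\in[T-1,2T+1]$ this gives

$$Y_k(t)\ge\min\{a/2,\ \max_z\alpha_k(z)\}-2\delta\mu_k(2T+1)\ge\varepsilon .$$

Let $k$ be any other class, with predecessor $j$. Whenever $Y_j\ge\varepsilon$ and $Y_k\le a/2$, (8) gives

$$\dot Y_k\ge p_{jk}\mu_j(\delta u_j^*-\varepsilon)-\mu_k(\delta u_k^*+\varepsilon)\ge K\varepsilon .$$

So if $Y_j\ge\varepsilon$ on $[t_0,2T+1]$, then $Y_k\ge\varepsilon$ on $[t_0+1/K,2T+1]$. Shortest routes have fewer than $K$ steps, and (9) follows.

By (9), on $\Omega_T$ we have $\tilde\psi(Y_t)=\psi(Y_t)$ during $[T,2T+1]$. On this interval the process therefore agrees with the unconstrained process controlled by $\psi$ and started at $X_T$. Define $\mathcal E_t$ from $\tilde\psi$ and $\tilde\varphi$. The Markov property at time $T$ and Lemma 5 yield

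$$\sup_{x\in E}E_x\int_{2T}^{2T+1}1_{\mathcal E_t}\,dt\le C(e^{-\gamma T}+\varepsilon T).$$

Now choose $T$, $\delta$ and $\varepsilon$ in this order, and apply Lemma 7 with $2T$ in place of $T$. □

**Theorem 12:**
There is a tandem network with two classes, cost $y_1+2y_2$, five distinct inflow vectors and average load less than one at both stations, such that

$$G(x)\le0.81\qquad\text{and}\qquad G^{bl}(x)\ge0.87\qquad\text{for all }x .$$

Its two inflow processes are dependent.

*Proof:* Let $M$ be large, let $U=[0,1]^2$, and let

$$\dot y_1=\alpha_1(z)-u_1,\qquad \dot y_2=\alpha_2(z)+u_1-M^2u_2 .$$

The environment is given by the following table.

| state | $\alpha(z)$ | mean sojourn | next state |
|---|---|---|---|
| 0 | $(0,0)$ | $M$ | 1 or 2, each with probability $1/2$ |
| 1 | $(2,\ M^2)$ | $1$ | 3 |
| 2 | $(2,\ M^2+0.1)$ | $1$ | 4 |
| 3 | $(1,0)$ | $1/M$ | 4 |
| 4 | $(0,\ M^2)$ | $M$ | 0 |

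The average loads are $O(1/M)$ and $1/2+O(1/M)$. Cycles begin when state 0 is left, and their mean length is $2M+O(1)$. Let $s$ be the length of the sojourn in state 1 or 2, and $s'$ that of the sojourn in state 3.

Consider a blind rule $\psi$. Let $y$ and $\tilde y$ be its 1-path and its 2-path from the levels at the beginning of a cycle. Along both paths the first coordinate increases at a rate in $[1,2]$, and the second coordinate does not decrease.

As functions of the first coordinate, the second coordinates solve scalar differential equations with locally Lipschitz right-hand sides. The right-hand side for state 2 is the larger one. Thus the graph of $\tilde y$ lies above the graph of $y$. Since $\tilde y_1(s)\ge y_1(s/2)$, we obtain

$$\tilde y_2(s)\ge y_2(s/2)\ge m(s/2),\qquad\text{where }m(t)=\int_0^t\psi_1(y(t'))\,dt' .$$

The first level does not decrease in state 3. So if the cycle passes through state 1, the cost rate on entering state 4 is at least

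$$y_1(s)\ge2s-m(s)\ge\tfrac32s-m(s/2).$$

If the cycle passes through state 2, this cost rate is

$$\big(\tilde y_1(s)+\tilde y_2(s)\big)+\tilde y_2(s)\ge2s+m(s/2).$$

Its expectation is therefore at least $7/4$. In state 4 the cost rate cannot decrease, because its derivative is $u_1+2M^2(1-u_2)$. Hence $G^{bl}\ge7/8-O(1/M)$.

Now consider the following policy. Server 2 always works at the largest feasible rate. Server 1 does so in states 0 and 1, and idles otherwise.

The total content grows by at most $3s+s'$ per cycle. In state 0 it decreases at rate at least one until it vanishes. So its values $W_k$ at the beginning of the cycles satisfy (7).

The cost rate is constant in state 4. After state 2 it is at most $2W_k+2.2\,s$. After states 1 and 3 it is at most

$$2W_k+s+s'+2(s-M^2s')^+,$$

and $E(s-M^2s')^+=1/(M+1)$. In the long run its mean is thus at most $1.6+O(1/M)$. The expected cost per cycle outside state 4 is $O(1)$. Hence $G\le0.8+O(1/M)$, and we take $M$ large. □

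**Remark 1:**
The network of Theorem 12 satisfies all hypotheses of Theorem 11 except $K\ge3$. To check Assumption 1, let $V^\beta$ be the discounted value function, and let $x_0$ be the empty network in state 0.

The function $V^\beta$ is non-decreasing in $y$, since a network with less fluid can imitate one with more by idling. The policy above reaches $x_0$ at expected cost $O(1+|y|^2)$, which bounds $V^\beta(x)-V^\beta(x_0)$ from above. If $\tau_0$ is the hitting time of environment state 0, monotonicity gives

$$V^\beta(x)-V^\beta(x_0)\ge-\beta V^\beta(x_0)\,E_x\tau_0 ,$$

and the right-hand side stays bounded as $\beta\downarrow0$. These are the conditions under which Bäuerle (2001) constructs $\rho$ and $h$.

Now add a third, unconnected class with its own server and a constant positive inflow below capacity. This does not change $G$, and Theorem 11 applies. Blind rules then close the gap. By Theorem 12 they can do so only if the two tandem servers react to the content of the third buffer, although no fluid passes between that buffer and the tandem.
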